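# Exact Rates for Hermite Learning and Random Walks on the Input Space

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how much noisy gradient data improve the learning of a function, for each Ahlfors regular input distribution satisfying a mild condition on polynomials. The minimax risk over a Sobolev ball is given, up to constants, by the spectrum of an explicit random walk on the support. It is attained without knowledge of the distribution. When the support carries a Brownian motion, the rate is an explicit function of its Hausdorff and spectral dimensions. We also find the exact rate of the regularized Hermite algorithm on fractals, and the order of its approximation error when the gradient labels disagree with the value labels.

**Keywords** Hermite learning, Gradient data, Minimax rate, Spectral dimension, Dirichlet form, Reproducing kernel Hilbert space

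**2020 MR Subject Classification** 62G08, 68Q32, 46E22, 28A80, 31C25

## 1 Introduction

We ask what samples of the gradient contribute to the learning of function values, and how the answer depends on the input distribution.

Let $\rho_X$ be a probability measure with compact support $X\subset\mathbb R^d$, and let $\|\cdot\|$ be the norm of $L^2(\rho_X)$. Fix $\sigma>d/2+1$. Let $K$ be the Matérn kernel whose reproducing kernel Hilbert space is $\mathcal H_K=H^\sigma(\mathbb R^d)$, with
$$\|f\|_K^2=\int(1+|\xi|^2)^\sigma|\widehat f(\xi)|^2\,d\xi .$$
The restriction on $\sigma$ is exactly what makes evaluation of the gradient continuous. We observe $z=\{(x_i,y_i^0,\widetilde y_i)\}_{i=1}^m$, where
$$(y_i^0,\widetilde y_i)=(f(x_i),\nabla f(x_i))+\eta_i,\qquad x_i\sim\rho_X,\quad \eta_i\sim N(0,I_{d+1}),\tag{1.1}$$
all independent. The Hermite learning algorithm is
$$f_{z,\lambda}=\arg\min_{g\in\mathcal H_K}\frac1m\sum_{i=1}^m\big(|y_i^0-g(x_i)|^2+|\widetilde y_i-\nabla g(x_i)|^2\big)+\lambda\|g\|_K^2,\tag{1.2}$$
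and the minimax risk over all estimators $f_z$ is
$$\mathcal R_m=\inf_{f_z}\sup_{\|f\|_K\le1}\mathbb E\|f_z-f\|^2 .$$

Zhou [1] proved a representer theorem for (1.2). Error bounds for general $\rho_X$ were given by Shi, Guo and Zhou [2] and by Sheng, Wang and Xiang [3]. These bounds concern the function and its gradient jointly, and do not identify a gain for function values.

Such a gain was established on cubes by Hall and Yatchew [4] and Dai and Chien [5]. Brogat-Motte et al. [6] recently obtained upper bounds under a capacity condition on the covariance operators. On a connected Lipschitz domain they reach the parametric rate when gradient samples are at least quadratically more numerous than value samples. For random feature models, Fisher et al. [7] found that gradients need not help. None of these works determines $\mathcal R_m$ from the geometry of $\rho_X$. This is our first aim.

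The second aim comes from [3], where the mean gradient label need not equal $\nabla f$. Rates are deduced there by assuming that the pairs $(g,\nabla g)$ are dense in $L^2(\rho_X;\mathbb R^{d+1})$ and that the approximation error decays like a power of $\lambda$. We determine when the density holds and which power occurs.

We make two assumptions throughout. Positive constants $c,C$ depend only on $\rho_X$ and $\sigma$, and $\asymp$ means comparability up to such constants. For a set $B$ put
$$V(u,B)=\inf_{t\in\mathbb R}\int_B|u-t|^2d\rho_X .$$

**(A1)** For some $0<D\le d$, $\rho_X(B(x,r))\asymp r^D$ for all $x\in X$ and $0<r\le1$.

**(A2)** There are $A\ge1$ and $r_0\in(0,1]$ such that every polynomial $P$ of degree at most $n=\lfloor\sigma\rfloor$ satisfies
$$V(P,B(x,r))\le Cr^2\int_{B(x,Ar)}|\nabla P|^2d\rho_X,\qquad x\in X,\quad 0<r\le r_0 .$$

Condition (A2) does not require connectedness. Call $X$ *nowhere flat* if, for every $x\in X$, $0<r\le1$ and unit vector $e$, some $y\in X\cap B(x,r)$ has $|e\cdot(y-x)|\ge cr$. By Lemma 2.1, (A2) is automatic if $X$ is nowhere flat, if $D>d-1$, or if $\sigma<3$. On compact smooth submanifolds it follows from the usual Poincaré inequality.

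Set
$$s=\sigma-\frac{d-D}2>1+\frac D2 .$$
Without gradient data the minimax rate is $m^{-2s/(2s+D)}$ (see [8–9]), so it depends on $X$ only through $D$. With gradient data the relevant object is the form
$$J_\varepsilon(u)=\varepsilon^{2s-2}\iint\frac{|u(x)-u(y)|^2}{(\varepsilon+|x-y|)^{D+2s}}\,d\rho_X(x)\,d\rho_X(y),\qquad u\in L^2(\rho_X).\tag{1.3}$$
It is twice the Dirichlet form of the stationary random walk $(Y^\varepsilon_t)$ on $X$ that jumps from $x$ to $dy$ at rate $\varepsilon^{2s-2}(\varepsilon+|x-y|)^{-D-2s}d\rho_X(y)$. We always link $\varepsilon$ and $\lambda$ by $\lambda=\varepsilon^{2s-2}$, and put
$$\kappa_k(\varepsilon)=\inf_{\substack{\mathcal U\subset L^2(\rho_X)\\ \dim\mathcal U=k}}\ \sup_{0\ne u\in\mathcal U}\frac{J_\varepsilon(u)}{\|u\|^2},\qquad \Lambda_k(\lambda)=1+\kappa_k(\varepsilon)+\lambda k^{2s/D}.$$

**Theorem 1.1** *Under* (A1) *and* (A2),
$$\mathcal R_m\asymp\sup\Big\{\sum_{j\ge0}\frac{2^j}{m\,\Lambda_{2^j}\big(2^j/(mb_j)\big)}:\ b_j\ge0,\ \sum_jb_j\le1\Big\},\tag{1.4}$$
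*where terms with $b_j=0$ are omitted. This order is attained by one estimator that does not depend on $\rho_X$, $X$ or $D$.*

To evaluate (1.4), we recall the notion of walk dimension. We say that $X$ has *walk dimension* $\beta\ge2$ if, for some measure $\mu'$ with $c\rho_X\le\mu'\le C\rho_X$, there is a strongly continuous symmetric Markov semigroup $H_t$ on $L^2(\mu')$, with $H_t1=1$, whose kernel is continuous and satisfies, for $0<t\le1$,
$$p_t(x,y)\le Ct^{-D/\beta}e^{-c|x-y|t^{-1/\beta}},\qquad p_t(x,y)\ge ct^{-D/\beta}\ \text{ if }|x-y|\le ct^{1/\beta}.\tag{1.5}$$
The usual Gaussian and sub-Gaussian estimates imply (1.5). The *spectral dimension* is $d_s=2D/\beta$.

**Theorem 1.2** *Let $X$ have walk dimension $\beta$, and put $\beta_*=\frac{2sD}{2s+D-2}$. For $m\ge2$,*
$$\mathcal R_m\asymp\begin{cases}
m^{-\frac{2s}{2s+D-2}},&\beta<\beta_*,\\[2pt]
(m/\log m)^{-\frac{2s}{2s+D-2}},&\beta=\beta_*,\\[2pt]
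m^{-\frac{2s-2}{2s-2+D-d_s}},&\beta_*<\beta<2s,\\[2pt]
m^{-\frac{2s}{2s+D}}(\log m)^{-\frac D{2s+D}},&\beta=2s,\\[2pt]
m^{-\frac{2s}{2s+D}},&\beta>2s.
\end{cases}\tag{1.6}$$

**Theorem 1.3** *Let $X$ have walk dimension $\beta\in(2,2s)$. For $m\ge2$,*
$$\inf_{\lambda>0}\sup_{\|f\|_K\le1}\mathbb E\|f_{z,\lambda}-f\|^2\asymp m^{-\frac{2s-2}{2s-2+D-\min(d_s,2)}},\tag{1.7}$$
*with $m$ replaced by $m/\log m$ on the right if $d_s=2$. Hence, with the best deterministic $\lambda$, algorithm* (1.2) *has minimax order if and only if $d_s<2$.*

When the mean labels are $(f,\nabla f+v)$, with $f\in\mathcal H_K$ and $v=(v^1,\dots,v^d)\in\mathcal H_K^d$, the approximation error used in [3] is
$$\mathcal D(f,v;\lambda)=\inf_{g\in\mathcal H_K}\big(\|g-f\|^2+\|\nabla g-\nabla f-v\|^2+\lambda\|g\|_K^2\big).$$

**Theorem 1.4** (i) *For $0<\lambda\le1$,*
$$\sup_{\|f\|_K\le1,\ \max_l\|v^l\|_K\le1}\mathcal D(f,v;\lambda)\asymp\mathbb E|Y_1^\varepsilon-Y_0^\varepsilon|^2 .\tag{1.8}$$
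*The pairs $(g,\nabla g)$ are dense in $L^2(\rho_X;\mathbb R^{d+1})$ if and only if the right side tends to $0$ with $\varepsilon$.*

(ii) *Let $X$ be nowhere flat with walk dimension $\beta<2s$. If $v$ does not vanish identically on $X$, then, with constants depending also on $f$ and $v$,*
$$\mathcal D(f,v;\lambda)\asymp\lambda^{\frac{\beta-2}{\beta(s-1)}}\qquad(\lambda\to0).\tag{1.9}$$

Some comments on these results follow.

(1) Connected Lipschitz domains and compact connected manifolds have $\beta=2$. There (1.6) gives $1/m$, $(\log m)/m$ and $m^{-2s/(2s+D-2)}$ for $D=1$, $D=2$ and $D\ge3$. These are the rates that a Fourier computation gives on a torus, and we claim no novelty for them. In general, for large $s$ the exponent is
$$1-\frac{D-\min(d_s,2)}{2s}+O(s^{-2}).$$
In this sense gradient data remove $\min(d_s,2)$ dimensions.

(2) Dimension and connectedness do not determine the rate. Take $d=2$, $\sigma=3$ and three sets of dimension $D=\log3/\log2$.

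| Support | $d_s$ | Exponent of $1/m$ in $\mathcal R_m$ (rounded) |
|---|---|---|
| Sierpiński gasket | $\log9/\log5$ | $0.942$ |
| Koch-type arc | $1$ | $0.860$ |
| Four-corner Cantor set | not defined | $0.779$, as without gradients |

For the gasket, (1.5) is due to Barlow and Perkins [10]. For the arc, transport reflected Brownian motion by the parametrization $\gamma$ with $|\gamma(t)-\gamma(t')|\asymp|t-t'|^{1/D}$. For the Cantor set, functions constant on the pieces of one generation give $\kappa_k\le C\lambda k^{2s/D}$, and Theorem 1.1 applies.

Sierpiński carpets satisfy (1.5) by Barlow and Bass [11]. A product of two gaskets has $d_s>2$, so (1.2) is optimal on the gasket but polynomially suboptimal on its square.

(3) By Theorem 1.4, the density assumption of [3] fails on Lipschitz domains and holds on the gasket. The mechanism is a quantitative form of Whitney's example [12]: a smooth function can vary along $X$ while its gradient is small on $X$. The closure of the pairs $(g,\nabla g)$ for a general measure was described qualitatively in [13].

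(4) Several ingredients are known.

- The trace functional $\Phi$ in Lemma 2.8, and its role as a minimax risk, come from Pinsker's method in the form given by Pathak, Wainwright and Xiao [14].
- Lemmas 2.1–2.3 are standard, and Lemma 2.5 uses a Whitney-type extension as in Jonsson and Wallin [15].
- The link between the walk dimension and difference quotients is due to Jonsson [16] and Grigor'yan, Hu and Lau [17].
- Lemma 2.9 adapts the Kusuoka–Stroock derivation of a Poincaré inequality from heat kernel bounds.

The main new step is the two-sided comparison of the Hermite functional with $J_\varepsilon$, uniformly in $\lambda$, in Lemmas 2.4–2.6.

## 2 Proofs

Write $\mu=\rho_X$ and $r_j=2^j\varepsilon$ for $j\ge0$. An *$r$-net* is a maximal $r$-separated set $\{\zeta_i\}\subset X$. For $r\le1$ it has $\asymp r^{-D}$ points, the balls $B(\zeta_i,r)$ cover $X$, and their fixed dilates have bounded overlap. Fix a smooth $\psi$ with $0\le\psi\le1$, equal to $1$ on $B(0,2)$ and supported in $B(0,3)$.

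Let $J_\varepsilon(u;U)$ be (1.3) with the integral restricted to $U\times U$, and let
$$E_r(u;U)=r^{-D}\iint_{U\times U,\ |x-y|<r}|u(x)-u(y)|^2d\mu\, d\mu,\qquad E_r(u)=E_r(u;X).$$
Then $E_r(u)\le C\|u\|^2$. Summing a geometric series gives
$$J_\varepsilon(u;U)\asymp\lambda\sum_{j\ge0}r_j^{-2s}E_{r_j}(u;U).\tag{2.1}$$
If $R\ge\max(\varepsilon,\operatorname{diam}U)$, the sum may be restricted to $r_j\le2R$. Since $\iint_{B\times B}|u(x)-u(y)|^2d\mu\,d\mu=2\mu(B)V(u,B)$, every $r$-net satisfies
$$E_r(u;U)\le C\sum_{i:\,B(\zeta_i,r)\cap U\ne\emptyset}V(u,B(\zeta_i,2r)).\tag{2.2}$$

Define positive trace class operators $L,T$ on $\mathcal H_K$ by
$$\langle Lf,f\rangle_K=\|f\|^2,\qquad\langle Tf,f\rangle_K=\|f\|^2+\|\nabla f\|^2,$$
and let $L_z,T_z$ be their versions for the empirical measure of $x_1,\dots,x_m$. Put
$$Q_\lambda(f)=\langle(T+\lambda)f,f\rangle_K,\qquad \nu_k(\lambda)=\min_{\dim\mathcal V=k}\ \sup_{0\ne f\in\mathcal V}\frac{Q_\lambda(f)}{\langle Lf,f\rangle_K}.\tag{2.3}$$
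Thus $1/\nu_k(\lambda)$ is the $k$-th largest eigenvalue of $(T+\lambda)^{-1/2}L(T+\lambda)^{-1/2}$. Clearly $\nu_k$ is nondecreasing in $\lambda$, and $\nu_k(2\lambda)\le2\nu_k(\lambda)$.

**Lemma 2.1** *Assume only* (A1). *If $D>d-1$, then $X$ is nowhere flat. If $X$ is nowhere flat or $\sigma<3$, then* (A2) *holds.*

**Proof** A slab of width $\delta r$ in $B(x,r)$ is covered by $C\delta^{1-d}$ balls of radius $\delta r$. Its measure is therefore at most $C\delta^{D-d+1}r^D$, which proves the first statement.

If $\sigma<3$, then $\deg P\le2$, and (A2) follows from
$$P(x)-P(y)=\tfrac12(\nabla P(x)+\nabla P(y))\cdot(x-y).$$

For nowhere flat $X$, it suffices to prove $\sup_{B(x,r)}|q|^2\le Cr^{-D}\int_{B(x,r)}|q|^2d\mu$ for polynomials $q$ of degree at most $n$, and to apply this to the derivatives of $P$. Suppose that it fails. Rescale to the unit ball and take a subsequential limit of the sets and of the normalized polynomials. By (A1), we obtain a nonzero polynomial $q$ vanishing on the part $X_\infty\ni0$ of the limit set in the open ball.

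The set $X_\infty$ inherits the nonflatness condition at all small scales around each of its points. Hence $\nabla q=0$ on $X_\infty$. Repeating the argument, all derivatives of $q$ vanish at $0$, a contradiction. ∎

**Lemma 2.2** (i) *Given an $r$-net with $r\le1$, there are polynomials $P_i$ of degree at most $n$, depending linearly on $f\in\mathcal H_K$, such that*
$$e_i=\sup_{B(\zeta_i,2Ar)}\big(|f-P_i|+r|\nabla f-\nabla P_i|\big)$$
*satisfies $r^D\sum_ie_i^2\le Cr^{2s}I_r(f)$. Here $I_r(f)\ge0$ and $\sum_jI_{r_j}(f)\le C\|f\|_K^2$ for every $\varepsilon>0$.*

(ii) *Suppose that $\|\partial^\alpha g_j\|^2_{L^2(\mathbb R^d)}\le r_j^{d-D-2|\alpha|}a_j$ for $|\alpha|\le n+1$ and $r_j\le2$. Then*
$$\Big\|\sum_{r_j\le2}g_j\Big\|_K^2\le C\sum_{r_j\le2}r_j^{-2s}a_j.$$

**Proof** (i) Choose $d/2+1<\sigma'<\sigma$. For balls $B_i$ of radius $2A$ with $1$-separated centres,
$$\sum_i\|F\|^2_{C^1(B_i)}\le C\|F\|^2_{H^{\sigma'}}.$$
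Indeed, apply the Sobolev embedding to $\psi_iF$, where the $\psi_i$ are translates of a cutoff. The bound $\sum_i\|\psi_iF\|_{H^t}^2\le C\|F\|_{H^t}^2$ is clear for integer $t$, and follows for other $t$ by interpolation.

Split $F=f(r\,\cdot)$ into its parts with frequencies $|\xi|\le1$ and $|\xi|>1$. Let $P_i(r\,\cdot)$ be the Taylor polynomial of the first part at $\zeta_i/r$. Apply the displayed inequality to the second part and to the derivatives of order $n+1$ of the first. This gives
$$\sum_ie_i^2\le Cr^{-d}\int\min\big((r|\xi|)^{2n+2},(r|\xi|)^{2\sigma'}\big)|\widehat f|^2d\xi.$$
Since $2s=2\sigma-d+D$, the claim holds with $\delta_0=2\min(n+1-\sigma,\sigma-\sigma')$ and
$$I_r(f)=\int|\xi|^{2\sigma}\min\big(r|\xi|,(r|\xi|)^{-1}\big)^{\delta_0}|\widehat f|^2d\xi .$$

(ii) The weights $w_j=r_j^{-2\sigma}(1+r_j|\xi|)^{2n+2}$ satisfy
$$\sum_{r_j\le2}w_j^{-1}\le C(1+|\xi|^2)^{-\sigma},\qquad\int w_j|\widehat g_j|^2d\xi\le Cr_j^{-2s}a_j .$$
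Apply the Cauchy–Schwarz inequality to $\sum_j\widehat g_j$. ∎

**Lemma 2.3** *For all $k\ge1$ and $\lambda>0$,*
$$c(1+\lambda k^{2s/D})\le\nu_k(\lambda)\le C(k^{2/D}+\lambda k^{2s/D}).$$

**Proof** For large $k$, choose $r\asymp k^{-1/D}$ so that the vanishing of all $P_i$ in Lemma 2.2 imposes fewer than $k$ linear conditions. Every $k$-dimensional subspace then contains $f\ne0$ with $\|f\|^2\le Cr^{2s}\|f\|_K^2$. For bounded $k$, use $\|f\|\le C\|f\|_K$. Together with $\nu_k\ge1$, this gives the lower bound.

For the upper bound, take $k$ points $\zeta_i\in X$ that are $6r$-separated, with $r\asymp k^{-1/D}$. The functions $f=\sum_it_i\psi((\cdot-\zeta_i)/r)$ satisfy $\|f\|^2\asymp r^D\sum_it_i^2$ and $\|\nabla f\|^2\le Cr^{-2}\|f\|^2$. Lemma 2.2(ii) gives $\|f\|_K^2\le Cr^{-2s}\|f\|^2$. ∎

**Lemma 2.4** *For all $\varepsilon>0$ and $f\in\mathcal H_K$,*
$$J_\varepsilon(f)\le C(\|\nabla f\|^2+\lambda\|f\|_K^2).$$

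**Proof** Take an $r$-net with $2r\le r_0$, and let $\ell$ be any linear function. Applying (A2) to $P_i-\ell$ gives
$$V(f-\ell,B(\zeta_i,2r))\le Cr^2\int_{B(\zeta_i,2Ar)}|\nabla f-\nabla\ell|^2d\mu+Cr^De_i^2.\tag{2.4}$$
With $\ell=0$, (2.2) and Lemma 2.2(i) yield
$$E_r(f)\le Cr^2\|\nabla f\|^2+Cr^{2s}I_r(f).$$
For $2r>r_0$, use $E_r(f)\le C\|f\|_K^2$. Insert these bounds in (2.1), noting that $\lambda\sum_jr_j^{2-2s}\le C$. ∎

**Lemma 2.5** *For $0<\varepsilon\le1$ there is a linear map $F_\varepsilon:L^2(\mu)\to\mathcal H_K$ such that*
$$\varepsilon^{-2}\|F_\varepsilon u-u\|^2+\|\nabla F_\varepsilon u\|^2\le C_1J_\varepsilon(u),\qquad\lambda\|F_\varepsilon u\|_K^2\le C_1\big(J_\varepsilon(u)+\lambda\|u\|^2\big).$$

**Proof** For $r\le2$ and $\operatorname{dist}(x,X)<3r/2$, put
$$k_r(x,y)=\frac{\psi((x-y)/r)}{\int\psi((x-w)/r)\,d\mu(w)},\qquad A_ru(x)=\int k_r(x,y)u(y)\,d\mu(y).$$
By (A1), $|\partial_x^\alpha k_r|\le Cr^{-D-|\alpha|}$ for $|\alpha|\le n+1$. Choose a smooth $\chi_r$ that equals $1$ within distance $r/2$ of $X$, vanishes beyond distance $r$, and satisfies $|\partial^\alpha\chi_r|\le Cr^{-|\alpha|}$.

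Let $r_N\in[1,2)$ and define $F_\varepsilon u=\sum_{j=0}^Ng_j$, where
$$g_N=\chi_{r_N}A_{r_N}u,\qquad g_j=\chi_{r_j}(A_{r_j}u-A_{2r_j}u)\quad(j<N).$$
We have
$$A_ru(x)-A_{2r}u(x)=\iint k_r(x,y)k_{2r}(x,w)(u(y)-u(w))\,d\mu(y)\,d\mu(w).$$
Differentiate, apply Cauchy–Schwarz, and integrate over $x\in\mathbb R^d$. For $j<N$ this gives
$$\|\partial^\alpha g_j\|_{L^2(\mathbb R^d)}^2\le Cr_j^{d-D-2|\alpha|}E_{16r_j}(u).$$
For $j=N$ the same bound holds with $\|u\|^2$ in place of $E_{16r_j}(u)$. Lemma 2.2(ii) and (2.1) now give the second inequality.

Near $X$ the sum telescopes to $A_\varepsilon u$. Since $\int k_\varepsilon(x,y)\,d\mu(y)=1$, for $x\in X$ we have
$$|F_\varepsilon u(x)-u(x)|^2+\varepsilon^2|\nabla F_\varepsilon u(x)|^2\le C\varepsilon^{-D}\int_{B(x,3\varepsilon)}|u(y)-u(x)|^2d\mu(y).$$
The $\mu$-integral of the right side is at most $CE_{4\varepsilon}(u)\le C\varepsilon^2J_\varepsilon(u)$. ∎

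**Lemma 2.6** *Uniformly in $k\ge1$ and $\lambda>0$, $\nu_k(\lambda)\asymp\Lambda_k(\lambda)$.*

**Proof** A subspace on which the ratio in (2.3) is finite injects into $L^2(\mu)$. Hence Lemma 2.4 gives $\kappa_k\le C\nu_k$, and Lemma 2.3 gives $\Lambda_k\le C\nu_k$.

For the converse, suppose first that $\varepsilon\le1$ and $C_1\varepsilon^2(1+\kappa_k)\le1/4$. Take a $k$-dimensional $\mathcal U$ on which $J_\varepsilon(u)\le(1+\kappa_k)\|u\|^2$. By Lemma 2.5, $\|F_\varepsilon u-u\|\le\|u\|/2$ on $\mathcal U$. So $F_\varepsilon\mathcal U$ has dimension $k$, and using it in (2.3) gives $\nu_k\le C(1+\kappa_k)$.

In all other cases $\varepsilon^{-2}\le C(1+\kappa_k)$. Then use Lemma 2.3 and $k^{2/D}\le\varepsilon^{-2}+\lambda k^{2s/D}$. ∎

**Lemma 2.7** *There is an event $\mathcal G$, determined by $x_1,\dots,x_m$ and of probability at least $1-C/m$, on which*
$$\tfrac12(T+\lambda)\le T_z+\lambda\le\tfrac32(T+\lambda),\qquad\tfrac12(L+\lambda)\le L_z+\lambda\le\tfrac32(L+\lambda)$$
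*for all $\lambda\ge1/m$.*

**Proof** It suffices to take $\lambda=1/m$. For some $\alpha\in(0,1)$, each $g\in\{f,\partial_1f,\dots,\partial_df\}$ is $\alpha$-Hölder with constant $C\|f\|_K$. Averaging over $B(x,r)$ with $r=m^{-1/(2\alpha+D)}$ gives
$$|g(x)|^2\le Cr^{-D}(\|g\|^2+\lambda\|f\|_K^2),\qquad x\in X.$$
Thus $(T+\lambda)^{-1/2}T_z(T+\lambda)^{-1/2}$ is the mean of i.i.d. positive operators $Z_i$ of rank at most $d+1$, with $\mathbb EZ_i\le I$ and $\operatorname{Tr}Z_i\le B:=Cm^{D/(2\alpha+D)}$.

The operators $W_i=Z_i-\mathbb EZ_i$ satisfy $\|W_i\|_{\rm op}\le B$, $\|\mathbb EW_i^2\|_{\rm op}\le B$ and $\operatorname{Tr}\mathbb EW_i^2\le B^2$. Under these conditions the matrix Bernstein inequality of [18] states that, for $t>0$,
$$\mathbb P\Big\{\Big\|\frac1m\sum_iW_i\Big\|_{\rm op}>\sqrt{\frac{2Bt}m}+\frac{Bt}{3m}\Big\}\le\frac{2Bt}{e^t-t-1}.$$
It extends to operators through increasing finite-dimensional compressions. With $t=m/(32B)$, the threshold is below $1/2$ and the probability is at most $C/m$. The argument for $L$ is the same. ∎

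For any pair of positive trace class operators $L,T$, define $\nu_k\in(0,\infty]$ by (2.3). Let $S(L,T)$ be the right side of (1.4) with $\nu$ in place of $\Lambda$, and put
$$\Phi(L,T)=\sup_\Omega\operatorname{Tr}\big[L\,\Omega^{1/2}(I+m\Omega^{1/2}T\Omega^{1/2})^{-1}\Omega^{1/2}\big].$$
The supremum is over positive finite rank $\Omega$ with $\operatorname{Tr}\Omega\le1$.

**Lemma 2.8** $\frac12S(L,T)\le\Phi(L,T)\le4S(L,T)$.

**Proof** The trace is the sum of the eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$ of the form $\langle Lf,f\rangle_K$ relative to
$$q(f)=\langle\Omega^{-1}f,f\rangle_K+m\langle Tf,f\rangle_K$$
on the range of $\Omega$. Let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of $\Omega$.

Each subspace of dimension $2k-1$ contains one of dimension $k$ orthogonal to the first $k-1$ eigenvectors of $\Omega$. On it, $q\ge mQ_{1/(m\omega_k)}$. Hence
$$\gamma_{2k-1}\le\frac1{m\,\nu_k(1/(m\omega_k))}.$$
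The numbers $b_j=2^{j-1}\omega_{2^j}$ have sum at most $1$, and $\sum_l\gamma_l\le\sum_j2^{j+1}\gamma_{2^{j+1}-1}$. Using $\nu_k(2\lambda)\le2\nu_k(\lambda)$, we get $\Phi\le4S$.

Conversely, let $(b_j)$ be admissible and finitely supported, and put $\lambda_j=2^j/(mb_j)$. Let $\mathcal V_j$ attain $\nu_{2^j}(\lambda_j)$, and let $\Pi_j$ be the orthogonal projection onto it. Then $\Omega=\sum_jb_j2^{-j}\Pi_j$ has trace at most $1$.

Since $\Omega\ge b_j2^{-j}\Pi_j$, the space $\mathcal V_j$ lies in the range of $\Omega$, and for $f\in\mathcal V_j$,
$$\langle\Omega^{-1}f,f\rangle_K=\sup_g\big(2\langle f,g\rangle_K-\langle\Omega g,g\rangle_K\big)\le m\lambda_j\|f\|_K^2 .$$
So $\gamma_{2^j}\ge1/(m\nu_{2^j}(\lambda_j))$. Finally, $\sum_l\gamma_l\ge\frac12\sum_j2^j\gamma_{2^j}$. ∎

**Lemma 2.9** *Let $X$ have walk dimension $\beta$, and put*
$$G=G(\varepsilon,r)=\lambda r^{-\beta}\sum_{r_j\le r}r_j^{\beta-2s}.$$
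*There are $A_1>1$ and $\bar r>0$ such that, for $x\in X$ and $\varepsilon\le r\le\bar r$:*

(i) *$G\,V(u,B(x,r))\le CJ_\varepsilon(u;B(x,A_1r))$ for all $u\in L^2(\mu)$;*

(ii) *some $\phi:X\to[0,1]$ equals $1$ on $B(x,r)$, vanishes outside $B(x,2r)$, and has $J_\varepsilon(\phi)\le CGr^D$.*

**Proof** Both statements are unaffected by passing to a comparable measure, so we take $\mu'=\mu$.

(i) Let $B=B(x,r)$, $U=B(x,A_1r)$ and $\tau=r_j^\beta$, where $r_j\le r$. For small $\bar r$ we can choose an integer $N\asymp(r/r_j)^\beta$ such that $N\tau\le1$ and $p_{N\tau}\ge cr^{-D}$ on $B\times B$.

Consider the chain with transition kernel $p_\tau$, and decompose its paths at the first exit from $U$. Those which leave $U$ contribute at most
$$\sup_{t\le1,\ w\notin U,\ y\in B}p_t(w,y)\le C((A_1-1)r)^{-D}$$
to $p_{N\tau}$ on $B\times B$. For large $A_1$, the paths staying in $U$ therefore contribute at least $cr^{-D}/2$.

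Let $\widetilde H$ be the transition operator of the chain on $U$ in which steps out of $U$ are suppressed. It is symmetric and Markov, so $I-\widetilde H^N\le N(I-\widetilde H)$. It follows that
$$cV(u,B)\le\langle(I-\widetilde H^N)u,u\rangle_{L^2(U)}\le\frac N2\iint_{U\times U}p_\tau(y,w)|u(y)-u(w)|^2d\mu\,d\mu .$$
Multiply by $\lambda r_j^{-2s}/N$ and sum over $r_j\le r$. By (1.5),
$$\sum_{r_j\le r}r_j^{-2s}p_{r_j^\beta}(y,w)\le C(\varepsilon+|y-w|)^{-D-2s},$$
and (i) follows.

(ii) Let $u=H_t\mathbf 1_{B(x,3r/2)}$ with $t=(\delta r)^\beta$. For a small fixed $\delta$, (1.5) gives $u\ge3/4$ on $B(x,r)$ and $u\le1/4$ outside $B(x,2r)$. Put $\phi=\min(1,(2u-\frac12)_+)$.

For $r_j\le r$, the lower bound in (1.5) and the spectral theorem give, with $\tau=Cr_j^\beta$,
$$E_{r_j}(\phi)\le4E_{r_j}(u)\le C\langle(I-H_\tau)u,u\rangle\le C\frac\tau t\,r^D\le C(r_j/r)^\beta r^D.$$
For $r_j>r$, use $E_{r_j}(\phi)\le Cr^D$. Since $G\ge c\lambda r^{-2s}$, (2.1) proves the claim. ∎

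**Lemma 2.10** *Let $X$ have walk dimension $\beta$, and put $a=\frac{\beta-2}{2s-2}$. Then*
$$\nu_k(\lambda)\asymp\begin{cases}1+\lambda^ak^{\beta/D}+\lambda k^{2s/D},&\beta<2s,\\ 1+\lambda k^{2s/D}\log(2+k^{-1/D}/\varepsilon),&\beta=2s,\\ 1+\lambda k^{2s/D},&\beta>2s.\end{cases}$$

**Proof** Let $h=k^{-1/D}$, and suppose that $C_0\varepsilon\le h\le1/C_0$ for a large constant $C_0$.

Take an $r$-net with fewer than $k$ points and $r\asymp h$. Every $k$-dimensional space contains $u\ne0$ with mean zero on each $B(\zeta_i,r)$. Summing Lemma 2.9(i) over these balls gives $\kappa_k\ge cG(\varepsilon,h)$.

Next take $k$ functions $\phi_i$ from Lemma 2.9(ii) with disjoint supports, at a scale $r\asymp h$. For given $x,y$, at most two of the differences $\phi_i(x)-\phi_i(y)$ are nonzero. Hence $J_\varepsilon(\sum_it_i\phi_i)\le2\sum_it_i^2J_\varepsilon(\phi_i)$, and $\kappa_k\le CG(\varepsilon,h)$.

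In the three cases, $G(\varepsilon,h)$ has order $\varepsilon^{\beta-2}h^{-\beta}$, $\lambda h^{-2s}\log(2+h/\varepsilon)$ and $\lambda h^{-2s}$ respectively. Lemma 2.6 gives the claim in this range.

The other ranges follow from Lemma 2.3. If $h<C_0\varepsilon$, both sides have order $\lambda h^{-2s}$. If $h\ge\max(C_0\varepsilon,1/C_0)$, both have order $1$. ∎

**Proof of Theorem 1.1** By Lemma 2.6, it suffices to show that $\mathcal R_m\asymp S(L,T)$.

*Lower bound.* Let $\Omega$ be admissible, with nonzero eigenvalues $\omega_k$ and orthonormal eigenvectors $\varphi_k$. Draw $f=\sum_k\sqrt{\omega_k}\,\theta_k\varphi_k$, where the $\theta_k$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. Then $\|f\|_K\le1$. Projecting in $L^2(\mu)$, we may assume that the estimator has the same form, with coefficients $\widehat\theta$.

The van Trees inequality [19] bounds the error matrix below by the inverse of the sum of the Fisher informations of the prior and the sample. Here it reads
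$$\mathbb E(\widehat\theta-\theta)(\widehat\theta-\theta)^{\rm T}\ge(\pi^2I+m\Omega^{1/2}T\Omega^{1/2})^{-1}.$$
Taking the trace against $\Omega^{1/2}L\Omega^{1/2}$ gives $\mathcal R_m\ge\pi^{-2}\Phi(L,T)$. Now apply Lemma 2.8.

*Upper bound.* Condition on $x_1,\dots,x_m$. Let $\mathcal Sf=(f(x_i),\nabla f(x_i))_{i\le m}$, so that the labels are $y=\mathcal Sf+\eta$ and $\mathcal S^*\mathcal S=mT_z$. Both the labels and the empirical loss depend on $f$ only through its projection onto the finite-dimensional space $\mathcal H_z=\operatorname{ran}\mathcal S^*$.

For a linear map $\Gamma:\mathbb R^{m(d+1)}\to\mathcal H_z$,
$$\sup_{\|f\|_K\le1}\mathbb E_\eta\|L_z^{1/2}(\Gamma y-f)\|_K^2=\max_\Omega\operatorname{Tr}\Big(L_z\big[(\Gamma\mathcal S-I)\Omega(\Gamma\mathcal S-I)^*+\Gamma\Gamma^*\big]\Big),\tag{2.5}$$
where $\Omega$ ranges over positive operators on $\mathcal H_z$ of trace at most $1$. This set is compact and convex, and the expression is convex in $\Gamma$ and affine in $\Omega$. By the minimax theorem, $\inf_\Gamma$ and $\max_\Omega$ commute.

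For fixed $\Omega$, the minimum over $\Gamma$ is the Bayes risk for the prior $N(0,\Omega)$, which is the trace in the definition of $\Phi(L_z,T_z)$. So we can choose $\Gamma$ for which (2.5) is at most $\Phi(L_z,T_z)+1/m$. The choice is measurable if we take the first suitable $\Gamma=\mathcal S^*M$ in an enumeration of the rational matrices $M$.

Among the points of the unit ball of $\mathcal H_K$ closest to $\Gamma y$ in the seminorm $\|L_z^{1/2}\cdot\|_K$, let $f_z$ be the one of least norm. This projection does not increase the empirical loss, and $\|f_z-f\|_K\le2$. The construction does not involve $\mu$.

On $\mathcal G$, for $\lambda\ge1/m$ and $g\ne0$,
$$\frac{\langle L_zg,g\rangle_K}{\langle(T_z+\lambda)g,g\rangle_K}\le\frac{3\|g\|^2}{Q_\lambda(g)}+\frac1{m\lambda}.$$
Every argument $2^j/(mb_j)$ is at least $1/m$, so $S(L_z,T_z)\le3S(L,T)+1/m$. Also on $\mathcal G$,
$$\|f_z-f\|^2\le2\|L_z^{1/2}(f_z-f)\|_K^2+4/m,$$
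while off $\mathcal G$ the loss is bounded. By Lemma 2.8,
$$\mathbb E\|f_z-f\|^2\le C\big(S(L,T)+1/m\big).$$
Finally, the term $j=0$ and Lemma 2.3 give $S(L,T)\ge c/m$. ∎

**Proof of Theorem 1.2** Put $t_k(b)=k/\big(m\nu_k(k/(mb))\big)$, which is nondecreasing in $b$. We must maximize $\sum_jt_{2^j}(b_j)$.

Let $\beta<2s$. By Lemma 2.10,
$$t_k(b)\asymp\min\big\{k/m,\ b^am^{a-1}k^{p},\ bk^{-2s/D}\big\},\qquad p=1-a-\beta/D.$$
The sign of $p$ is that of $\beta_*-\beta$. For $b=1$, the three entries are the smallest on $k\le k_-$, $k_-\le k\le k_+$ and $k\ge k_+$ respectively, where
$$k_-=m^{\frac{D-d_s}{2s-2+D-d_s}},\qquad k_+=m^{\frac D{2s+D-2}}.$$

If $p\ne0$, the numbers $t_{2^j}(1)$ decay geometrically on both sides of their peak. The supremum therefore has the order of that peak. This is $k_+^{-2s/D}$ for $p>0$ and $k_-/m$ for $p<0$.

If $p=0$, there are $N\asymp\log m$ dyadic numbers between $k_-$ and $k_+$. By Hölder's inequality they contribute at most $Cm^{a-1}N^{1-a}$, and the remaining terms contribute $O(m^{a-1})$. For large $m$, the choice $b_j=1/N$ on $k_-\le2^j\le\sqrt{k_-k_+}$ attains this order. In this case $1-a=2s/(2s+D-2)$.

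If $\beta>2s$, then $t_k(1)\asymp\min(k/m,k^{-2s/D})$, with peak $m^{-2s/(2s+D)}$.

If $\beta=2s$, then $t_k(1)\asymp\min(k/m,k^{-2s/D}/\log m)$ for $k\le k'=m^{D/(2s+D-1)}$. The peak is at $k\asymp(m/\log m)^{D/(2s+D)}$ and has the stated order. The terms beyond $k'$ sum to $O(k'^{-2s/D})$, which is smaller. ∎

**Proof of Theorem 1.3** Given the inputs, the risk of (1.2) is
$$\|\lambda(T_z+\lambda)^{-1}f\|^2+\Sigma(\lambda),\qquad\Sigma(\lambda)=\frac1m\operatorname{Tr}\big[LT_z(T_z+\lambda)^{-2}\big].\tag{2.6}$$
Let $\mathcal N(\lambda)=\operatorname{Tr}[L(T+\lambda)^{-1}]=\sum_k1/\nu_k(\lambda)$. Split this sum at $k=\varepsilon^{-(D-d_s)}$ and $k=\varepsilon^{-D}$. For $\lambda\le1$, Lemma 2.10 gives
$$\mathcal N(\lambda)\asymp\lambda^{-q},\qquad q=\frac{D-\min(d_s,2)}{2s-2}\in(0,1),$$
with an extra factor $\log(2/\lambda)$ when $d_s=2$.

Let $\lambda_*$ be the asserted rate. Then $\mathcal N(\lambda_*)/m\asymp\lambda_*$ and $m\lambda_*\to\infty$. We may assume that $m$ is large. On $\mathcal G$, the quantity $\mathcal N_z(\lambda)=\operatorname{Tr}[L(T_z+\lambda)^{-1}]$ is comparable to $\mathcal N(\lambda)$ for $\lambda\ge1/m$.

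For $\lambda=\lambda_*$, the two terms in (2.6) are at most $2\lambda_*$ and $2\mathcal N(\lambda_*)/m$ on $\mathcal G$, and are bounded off $\mathcal G$. This proves the upper bound. For the lower bound we distinguish two cases.

*Case $\lambda\le\lambda_*$.* For $M>1$ and $t\ge0$,
$$\frac M{t+M\lambda_*}-\frac1{t+\lambda_*}\le\frac{Mt}{(t+\lambda)^2}.$$
Hence $Mm\Sigma(\lambda)\ge M\mathcal N_z(M\lambda_*)-\mathcal N_z(\lambda_*)$. Since $q<1$, the right side is at least $\mathcal N(\lambda_*)$ on $\mathcal G$ when $M$ is a large constant. Thus the risk is at least $c\lambda_*$.

*Case $\lambda\ge\lambda_*$.* Let $M$ again be a large constant, and choose $k$ with $(\lambda_*/M)^ak^{\beta/D}\asymp1$. Since $2sa<\beta$, Lemma 2.10 gives
$$\nu_k(\lambda_*/M)\le C,\qquad\nu_k(\lambda_*)\ge cM^a,$$
with $c,C$ independent of $M$.

Let $\iota:\mathcal H_K\to L^2(\mu)$ be the restriction map. The operator $\iota(T+\lambda_*)^{-1}\iota^*$ has eigenvalues $1/\nu_l(\lambda_*)$. In a subspace attaining $\nu_k(\lambda_*/M)$, choose $f$ with $\|f\|=1$ that is orthogonal in $L^2(\mu)$ to the first $k-1$ eigenvectors of this operator. This $f$ is deterministic, and
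$$Q_{\lambda_*/M}(f)\le C,\qquad\langle g,f\rangle_{L^2(\mu)}^2\le CM^{-a}Q_{\lambda_*}(g)\quad(g\in\mathcal H_K).$$
For $g=T_z(T_z+\lambda)^{-1}f$ we have, on $\mathcal G$,
$$Q_{\lambda_*}(g)\le2\langle(T_z+\lambda)g,g\rangle_K\le2\langle T_zf,f\rangle_K\le3Q_{\lambda_*/M}(f)\le C.$$
As $a>0$, a large $M$ gives $\|f-g\|\ge1/2$. Moreover $\|f\|_K^2\le CM/\lambda_*$. So for the target $f/\|f\|_K$, the first term of (2.6) is at least $c\lambda_*/M$ on $\mathcal G$. This proves (1.7).

Finally, $d_s\le2$ and $\beta>2$ imply $\beta>\beta_*$. Hence (1.7) agrees with (1.6) when $d_s<2$, and loses a logarithmic factor when $d_s=2$. When $d_s>2$, its exponent is smaller than both $\frac{2s}{2s+D-2}$ and $\frac{2s-2}{2s-2+D-d_s}$. ∎

**Proof of Theorem 1.4** (i) Let $x^l$ be the coordinate functions, and put
$$\mathcal M=\sum_{l=1}^d\min_u\big(\|u-x^l\|^2+J_\varepsilon(u)\big).$$
If $-\mathcal A$ is the generator of $Y^\varepsilon$, the spectral theorem gives
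$$\mathcal M=\sum_l\langle2\mathcal A(I+2\mathcal A)^{-1}x^l,x^l\rangle\asymp2\sum_l\langle(I-e^{-\mathcal A})x^l,x^l\rangle=\mathbb E|Y_1^\varepsilon-Y_0^\varepsilon|^2 .$$
Also $\mathcal M\ge c\lambda$, because $J_\varepsilon(u)\ge c\lambda V(u,X)$.

Let $u^l$ be the minimizers, let $\mathbf e_l$ be the coordinate vectors, and let $\chi\in C_c^\infty(\mathbb R^d)$ equal $1$ near $X$. By Lemma 2.5, the functions $g^l=\chi x^l-F_\varepsilon u^l$ satisfy
$$\|g^l\|^2+\|\nabla g^l-\mathbf e_l\|^2+\lambda\|g^l\|_K^2\le C\mathcal M .$$
Take $g=f+\sum_lv^lg^l$. Then
$$\nabla g-\nabla f-v=\sum_l\big(v^l(\nabla g^l-\mathbf e_l)+g^l\nabla v^l\big).$$
Since $\mathcal H_K$ is an algebra and embeds in $C^1_b$, we get $\mathcal D(f,v;\lambda)\le C\mathcal M$.

Conversely, take $f=c\chi x^l$ and $v=-c\chi\mathbf e_l$, so that $\nabla f+v=0$ on $X$. By Lemma 2.4, the sum over $l$ of these $d$ approximation errors is at least $c\mathcal M$. This proves (1.8).

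If the pairs $(g,\nabla g)$ are dense, these $d$ errors tend to $0$, and so does $\mathcal M$. The converse follows from (1.8), because the pairs $(f,\nabla f+v)$ are dense.

(ii) Let $r=\theta\varepsilon^{1-2/\beta}$, where $\theta$ is a small constant fixed below. For small $\varepsilon$ we have $\varepsilon\le r\le\bar r$ and $G\asymp\theta^{-\beta}$. Also $r^2$ has the order in (1.9), and $\lambda=o(r^2)$. Fix an $r$-net $\{\zeta_i\}$.

For the upper bound, take the cutoffs $\phi_i$ of Lemma 2.9(ii) at these points, and put $u=\sum_i\zeta_i\phi_i/\sum_i\phi_i$. Then $|u(x)-x|\le2r$ on $X$, and bounded overlap gives
$$|u(x)-u(y)|^2\le\begin{cases}Cr^2\sum_i|\phi_i(x)-\phi_i(y)|^2,&|x-y|\le r,\\ 25|x-y|^2,&|x-y|>r.\end{cases}$$
Using the components of $u$ in the definition of $\mathcal M$, we obtain
$$\mathcal M\le C(r^2+Gr^2+\lambda r^{2-2s})\le C(1+G)r^2 .$$
Part (i) now gives the upper bound.

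For the lower bound we may take $f=0$, since $\mathcal D(0,v;\lambda)\le2\mathcal D(f,v;\lambda)+2\lambda\|f\|_K^2$. Given $g\in\mathcal H_K$, put
$$\delta^2=\|g\|^2+\|\nabla g-v\|^2+\lambda\|g\|_K^2,\qquad\ell_i(x)=v(\zeta_i)\cdot x,\qquad U_i=B(\zeta_i,A_1r).$$
Apply (2.2) and (2.4) to $g-\ell_i$ at each scale $r_j\le4A_1r$, using the same $r_j$-net for all $i$. Each ball of this net meets boundedly many $U_i$. Since $v$ is Lipschitz, $|v-v(\zeta_i)|\le Cr$ on the enlarged balls involved. Therefore
$$\sum_iE_{r_j}(g-\ell_i;U_i)\le Cr_j^2(\delta^2+r^2)+Cr_j^{2s}I_{r_j}(g),$$
and (2.1) gives $\sum_iJ_\varepsilon(g-\ell_i;U_i)\le C(\delta^2+r^2)$.

Nowhere flatness and (A1) give $V(\ell_i,B(\zeta_i,r))\ge cr^{D+2}|v(\zeta_i)|^2$. Moreover $|v|$ is bounded below on some ball centred in $X$. So for small $r$, Lemma 2.9(i) yields
$$cr^2\le\sum_iV(\ell_i,B(\zeta_i,r))\le C\|g\|^2+2\sum_iV(g-\ell_i,B(\zeta_i,r))\le C\delta^2+C\theta^\beta(\delta^2+r^2).$$
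The constants do not depend on $\theta$. Taking $\theta$ small gives $\delta^2\ge cr^2$, which proves (1.9). ∎
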